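# A direct proof of the perspective characterization of disjunctive convex sets bounded below or above

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceria and Soares showed that, when a finite union of closed convex sets is bounded below or above, its closed convex hull is the projection of a convex system built from perspective functions. We give a short proof of this theorem from the definitions. It uses neither recession cones nor recession functions, and it treats zero and positive weights alike. We also shorten the convergence proof of their barrier procedure for continuous objectives, and show by an example that the boundedness assumption in the characterization cannot simply be dropped.

## 1. Introduction

The closed convex hull of a union of convex sets is the natural relaxation of a disjunctive constraint. To optimize over this set, or to separate a point from it, one wants a description in terms of the inequalities that define the individual sets. Balas [2] gave such a description for polyhedra, using additional variables, and Jeroslow [8] and Stubbs and Mehrotra [10] treated bounded convex sets. Ceria and Soares [5, Theorem 1] allowed unbounded sets with different recession cones, provided that their union is bounded below or above.

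Unbounded sets are delicate because a set of weight zero may still contribute a nonzero vector. The proof in [5] identifies these vectors twice: geometrically, as recession directions, and algebraically, through the recession functions of the constraints. The theorem can also be deduced from Rockafellar [9, Theorem 9.8], by a route that needs both identifications as well as a closedness criterion for sums of cones.

In this paper we show that these vectors need not be identified at all. It is enough to know that each block of perspective constraints defines a closed convex cone whose section at height one is the given set. One inclusion then follows from an explicit formula, and the other from one application of the Bolzano–Weierstrass theorem.

The devices that we use are not new. The passage to cones is in the proof of [9, Theorem 9.8], and the idea of bounding each summand by the sum is in [5]. The perturbation that makes all weights positive comes from Ben-Tal and Nemirovski [3, Proposition 3.3.5], whose argument is the closest to ours. They work with conic representations and obtain equality with the closed hull when each set is a compact set plus a common closed convex set; see also [4, Theorem 1]. The formulation of Vielma [11] likewise assumes a common recession cone. Our contribution is to combine these devices into a proof of the full theorem of [5] with no recession calculus.

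Section 2 contains the complete proof, followed by a discussion of the boundedness assumption. Section 3 treats the barrier procedure, and Sect. 4 compares our proof with the earlier ones. The appendix, on which nothing else depends, recovers the classical statements about recession cones.

Our notation follows [5]. Inequalities between vectors are componentwise. A set $K\subseteq\mathbb{R}^n$ is *bounded below* if some $\bar x$ satisfies $\bar x\le z$ for every $z\in K$, and *bounded above* if the same holds with the inequality reversed. The unit simplex in $\mathbb{R}^I$ is denoted $\Delta_I$. A *convex cone* is a nonempty set that is stable under sums and nonnegative multiples.

A function $g:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is closed and convex when its epigraph $\operatorname{epi} g$ is closed and convex. Its *perspective* is $\tilde g(\lambda,x)\equiv\lambda g(x/\lambda)$ for $\lambda>0$, and $+\infty$ for $\lambda\le0$. As in [7], the *closure* $\operatorname{cl}\tilde g$ is the function whose epigraph is the closure of $\operatorname{epi}\tilde g$. These operations act on vector mappings componentwise.

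## 2. Higher-dimensional description

Let

$$P\equiv\operatorname{cl}\operatorname{conv}(K),\qquad K\equiv\bigcup_{i=1}^pK^i,\qquad K^i\equiv\{x\in\mathbb{R}^n: G^i(x)\le0\},$$

where each $G^i$ is a vector of closed convex functions, and let $I\equiv\{i:K^i\ne\emptyset\}$. The points of $\operatorname{conv}(K)$ are the sums

$$\sum_{i\in I}\lambda_iz^i,\qquad \lambda\in\Delta_I,\quad z^i\in K^i. \tag{1}$$

Indeed, in any convex combination we may merge the points taken from the same $K^i$, and give weight zero to an arbitrary point of each unused set.

The next proposition is all that we need to know about perspective functions.

**Proposition 1.** *For every $i\in I$, the set $C^i\equiv\{(\lambda,x):(\operatorname{cl}\tilde G^i)(\lambda,x)\le0\}$ is a closed convex cone on which $\lambda\ge 0$, and*

$$(1,z)\in C^i\iff z\in K^i. \tag{2}$$

*Proof.* By taking intersections, we may assume that $G^i$ is a single function $g$. The epigraph of $\tilde g$ consists of the positive multiples of the nonempty convex set $\{1\}\times\operatorname{epi}g$. Its closure $E$ is therefore a closed convex cone on which $\lambda\ge0$, and so is $C^i=\{(\lambda,x):(\lambda,x,0)\in E\}$.

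If $g(z)\le0$ then $(1,z,0)\in E$. Conversely, suppose that $\lambda_t(1,z^t,r_t)\to(1,z,0)$ with $(z^t,r_t)\in\operatorname{epi}g$. Then $\lambda_t\to1$, so $(z^t,r_t)\to(z,0)$, and $g(z)\le0$ because $\operatorname{epi}g$ is closed. ∎

**Theorem 1** (Ceria and Soares). *If $K$ is bounded below or above, then $x\in P$ if and only if there are vectors $(\lambda_i,x^i)$, $i\in I$, such that*

$$x=\sum_{i\in I}x^i,\qquad \lambda\in\Delta_I,\qquad(\operatorname{cl}\tilde G^i)(\lambda_i,x^i)\le0,\quad i\in I. \tag{3}$$

*The "if" part holds without the assumption on $K$.*

*Proof.* System (3) says that $(1,x)$ is a sum of vectors $(\lambda_i,x^i)\in C^i$.

Suppose that (3) holds, and choose points $z^i\in K^i$. For $\epsilon>0$, the cone $C^i$ contains $(\lambda_i,x^i)+\epsilon(1,z^i)$, so $(x^i+\epsilon z^i)/(\lambda_i+\epsilon)\in K^i$ by (2). Hence

$$\frac{x+\epsilon\sum_{i\in I}z^i}{1+\epsilon|I|}=\sum_{i\in I}\frac{\lambda_i+\epsilon}{1+\epsilon|I|}\cdot\frac{x^i+\epsilon z^i}{\lambda_i+\epsilon}\in\operatorname{conv}(K). \tag{4}$$

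Letting $\epsilon\to0$ gives $x\in P$.

Conversely, let $x\in P$ be the limit of points $y^t=\sum_{i\in I}\lambda_i^tz^{i,t}$ of the form (1). The vectors $\lambda_i^t(1,z^{i,t})$ belong to $C^i$ and add up to $(1,y^t)$. They are also bounded, because a lower bound $\bar x$ of $K$ gives

$$0\le\lambda_i^t(z^{i,t}-\bar x)\le\sum_{j\in I}\lambda_j^t(z^{j,t}-\bar x)=y^t-\bar x, \tag{5}$$

and an upper bound gives the reverse inequalities. Along a subsequence, therefore, they all converge. Their limits belong to the closed cones $C^i$ and add up to $(1,x)$, which is (3). ∎

A remark following Theorem 1 in [5] asserts that the boundedness assumption is unnecessary, on the ground that (3) describes the projection of a closed set. Such a projection need not be closed, and an example of a familiar kind shows that the assertion is false. In $\mathbb{R}^2$, let

$$G^1(x)\equiv e^{x_1}-x_2,\qquad G^2(x)\equiv e^{-x_1}-x_2.$$

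The midpoint of $(-s,e^{-s})\in K^1$ and $(s,e^{-s})\in K^2$ tends to the origin as $s\to\infty$, so $0\in P$. Now consider any solution of (3). Both perspectives are bounded below by the continuous function $-x_2$, and hence so are their closures. Thus $x^1_2\ge0$ and $x^2_2\ge0$. Some $\lambda_i$ is positive, and for that index $x^i/\lambda_i\in K^i$, which gives $x_2^i>0$. It follows that $x_2>0$, so (3) has no solution with $x=0$.

Some assumption is therefore needed. A weaker one that suffices is given in the appendix.

## 3. The barrier procedure

To minimize a function $f$ over $P$ while keeping the weights positive, Ceria and Soares solve one of the following programs for small $\mu>0$:

$$\min\Big\{f(x)-\mu\sum_{i\in I}\ln\lambda_i:\ (3)\text{ holds}\Big\}, \tag{6}$$

$$\min\big\{f(x):\ (3)\text{ holds and }\lambda_i\ge\mu,\ i\in I\big\}, \tag{7}$$

where $-\ln0\equiv+\infty$. They prove convergence [5, Theorem 2] by taking limits of subgradients. The classical comparison of objective values, as in Fiacco and McCormick [6], is shorter and does not require $f$ to be convex.

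**Theorem 2.** *Let $f$ be finite and continuous on $P$, and let $\{\mu_t\}$ be positive numbers tending to zero. Let $y^t$ be the $x$-part of an optimal solution of Program (6), or Program (7), with $\mu=\mu_t$. If $y^t\to\hat x$, then $\hat x$ minimizes $f$ over $P$. If, in addition, $K$ is bounded below or above, then $\hat x$ minimizes $f$ subject to (3).*

*Proof.* The "if" part of Theorem 1 gives $y^t\in P$, so $\hat x\in P$. Fix a point $y$ of the form (1) with all weights positive. Together with the vectors $(\lambda_i,\lambda_iz^i)$, it is feasible for both programs when $t$ is large. The barrier term is nonnegative on $\Delta_I$, so in either case

$$f(y^t)\le f(y)-\mu_t\sum_{i\in I}\ln\lambda_i$$

for large $t$. In the limit, $f(\hat x)\le f(y)$. Such points $y$ are dense in $\operatorname{conv}(K)$, and hence in $P$, so the first statement follows by continuity. The second follows from Theorem 1. ∎

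## 4. Comparison and conclusions

The proof of Theorem 1 in [5] and its derivation from [9] both rely on three facts, which may be found in [9, Sect. 8]:

1. If $z^t\in K^i$ and $\lambda_t\downarrow0$, then any limit of $\lambda_tz^t$ is a recession direction of $K^i$.
2. The recession cone of a nonempty level set is determined by the recession function.
3. At $\lambda=0$, the closed perspective equals the recession function.

In addition, the argument in [5] extracts three successive subsequences and separates zero from positive weights in both inclusions. The argument in [9] appeals instead to the closedness theorem for linear images and its corollary for sums of cones [9, Theorem 9.1 and Corollary 9.1.3].

The proof in Sect. 2 neither cites nor reproves any of these results, and it never evaluates a closed perspective at $\lambda=0$. Apart from Proposition 1, it consists of the identity (4) and the estimate (5). It therefore applies unchanged to any closed convex cones in $\mathbb{R}_+\times\mathbb{R}^n$ that satisfy (2), whether or not they are written with perspective functions.

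## Appendix. Recession cones

Let $Q$ be the set of points $x$ for which (3) is feasible. For $i\in I$, let $K^i_\infty$ be the set of directions $d$ such that $z+sd\in K^i$ for every $z\in K^i$ and $s\ge0$. Combined with Theorem 1, the next result yields [5, Proposition 1] when $K$ is bounded below or above.

**Proposition 2.** *For $i\in I$, we have $(0,d)\in C^i$ if and only if $d\in K^i_\infty$. Consequently, $Q=\operatorname{conv}(K)+\sum_{i\in I}K^i_\infty$.*

*Proof.* Let $z\in K^i$. If $(0,d)\in C^i$, then $(1,z+sd)\in C^i$ for every $s\ge0$, so $d\in K^i_\infty$ by (2). If $d\in K^i_\infty$, then $(0,d)=\lim_{s\to\infty}(1,z+sd)/s\in C^i$.

In a solution of (3), the vectors $x^i$ with $\lambda_i>0$ add up to a point of $\operatorname{conv}(K)$, and the others are recession directions. Conversely, given a point (1) and directions $d^i\in K^i_\infty$, the vectors $\lambda_i(1,z^i)+(0,d^i)\in C^i$ solve (3) for $x=\sum_{i\in I}(\lambda_iz^i+d^i)$. ∎

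The boundedness assumption entered the proof of Theorem 1 only through (5). Replacing that estimate by a standard least-norm argument, see [1] for example, gives the characterization under the hypothesis of [9, Theorem 9.8].

**Proposition 3.** *Assume that whenever directions $d^i\in K^i_\infty$, $i\in I$, add up to zero, we also have $-d^i\in K^i_\infty$ for every $i\in I$. Then $P=Q$.*

*Proof.* We already know that $Q\subseteq P$. Let $x\in P$ be the limit of points $y^t\in\operatorname{conv}(K)$, and put $C\equiv\prod_{i\in I}C^i$. The elements of $C$ whose blocks add up to $(1,y^t)$ form a nonempty closed set. Let $w^t$ be one of least Euclidean norm. If $\{w^t\}$ has an accumulation point, then $x\in Q$.

Otherwise $\|w^t\|\to\infty$ and, along a subsequence, $w^t/\|w^t\|$ tends to a unit vector $v\in C$ whose blocks add up to zero. The first coordinates of these blocks are nonnegative, so they all vanish. Proposition 2 and the hypothesis then give $-v\in C$. Thus $w^t-v\in C$, and its blocks add up to $(1,y^t)$. But $\langle w^t,v\rangle\to\infty$ along the subsequence, so eventually

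$$\|w^t-v\|^2=\|w^t\|^2-2\langle w^t,v\rangle+1<\|w^t\|^2,$$

contradicting the choice of $w^t$. ∎
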